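# Markovian Mirror Descent Without Continuity Assumptions: The Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a nonsmooth convex function from subgradients observed along one path of a Markov chain. For possibly periodic chains and unbounded noise, Biyikoglu and Srikant bounded the error of mirror descent by $\sqrt{2M(C_2+2C_3+2R_*C_4)/(\mu T)}+\mathcal O(1/T)$. Here $M$, $\mu$ and $R_*$ describe the geometry, $C_2$ and $C_3$ are moments of the subgradient and of the solution of Poisson's equation, and $C_4$ measures the Lipschitz dependence of that solution on the parameter. We show that a localized form of mirror descent attains $(1+o(1))\sqrt{2M(C_2+2C_3)/(\mu T)}$ with no continuity assumption on the noise. The state space is arbitrary, and the transition kernel may depend discontinuously on the iterate. Under drift and minorization conditions, $C_2+2C_3$ can be replaced by the asymptotic variance of the noise. On Euclidean balls, our constant is exactly minimax as the dimension grows, while the $C_4$ term is unavoidable for unmodified mirror descent. Our guarantee requires a horizon that is a high-degree polynomial in the dimension.

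## 1. Introduction

Mirror descent [1] minimizes a convex function using subgradients and a strongly convex prox-function suited to the feasible set. With independent noise its expected error is $\mathcal O(T^{-1/2})$ [2]. Duchi et al. [3] extended the method to mixing processes, at the price of a factor $\sqrt{\log T}$ for geometrically mixing chains. Fort, Juditsky and Liang [4] obtain the rate $T^{-1/2}$ for smooth problems under a forgetting condition.

Poisson's equation gives another route [5]. It writes the noise in the subgradient $g(\theta,x)$ as $V_\theta(x)-PV_\theta(x)$, where $P$ is the transition kernel, and it does not require mixing. Biyikoglu and Srikant [6] used it to treat periodic chains and unbounded noise. With the best constant step size, their main result [6, Theorem 4.1] reads

$$
\mathbb E\bar f(\bar\theta_T)-\bar f^\star\le\sqrt{\frac{2M(C_2+2C_3+2R_*C_4)}{\mu T}}+\mathcal O(1/T). \tag{1}
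$$

Here $R_*$ is the dual-norm diameter of the feasible set, and $C_4$ is a mixed moment of the subgradient and of the Lipschitz coefficient of $\theta\mapsto V_\theta$. The other constants are defined in Section 3. They name two open directions: general state spaces, and iterate-dependent kernels in the presence of periodicity and unbounded noise.

Lipschitz continuity of $V_\theta$ is a standard requirement in this approach [5, 7]. Paul and Bhatnagar [8] allow iterate-dependent kernels, but their finite-time bound assumes a smooth objective and a bounded, Lipschitz $V_\theta$. The requirement is restrictive. It generally fails for the hinge loss, even on a two-state chain.

Weaker conclusions are known without it. Almost sure convergence is proved for discontinuous dynamics in [9], and for nonsmooth families of kernels in [10], which updates the iterate only rarely. Multilevel Monte Carlo gradients give rates for ergodic chains, with extra logarithmic factors [11, 12, 13]. Stochastic cutting-plane methods [14, 15] use few distinct query points, but under a variance bound their guarantees lose a factor $\sqrt n$ in dimension $n$, even for independent noise.

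We make four contributions.

**Removal of the Lipschitz Assumption and the Lipschitz Term:** Theorem 4.1 gives the leading term of (1) with $R_*C_4$ deleted. It uses a strict subset of the hypotheses of [6] and holds for every norm and prox-function. No logarithm or dimension factor appears in place of the deleted term.

**Iterate-Dependent Kernels on General State Spaces:** The kernel need only be measurable in the iterate. We verify our hypotheses under conditions that allow periodicity and unbounded noise, which covers both directions proposed in [6].

**The Asymptotic Variance as Leading Constant:** Under those conditions the leading term depends on the problem only through the geometry and the asymptotic variance of the noise.

**Exact Optimality:** On Euclidean balls, no algorithm improves our constant by a factor independent of the dimension. We also show that the algorithm of [6] has to be changed. Its error can be of order $\sqrt{C_4/T}$, and without continuity it need not converge.

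The cost is that our bound applies only when $T$ exceeds a polynomial in $n$ of large degree. For shorter horizons we claim no improvement over (1) or over [3, 11, 12]. The algorithm also uses centroids and covariance matrices of convex bodies. The result therefore concerns the number of observations, and we do not propose the method for practical use.

Several ingredients are classical: dual averaging [16], the center-of-gravity method [1], and rounding a convex body by shallow cuts at test points [17]. The summation by parts in Lemma 4.2 follows [5, 6]. Our contribution is to combine them so that very few changes of the iterate suffice and the leading constant is preserved, using only unconditional moment bounds.

Section 2 gives examples, and Section 3 states the assumptions and the algorithm. Section 4 proves the main theorem. Sections 5 and 6 verify the assumptions on finite and general state spaces, and Section 7 gives the lower bounds. The remaining proofs are in the Appendices.

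## 2. Motivating Applications

### 2.1 Learning from Markovian Data

In the social network problem of [6, Section 2.1], with $p$ nodes and fixed $b_{\min}$, the constants computed there satisfy $R_*C_4\asymp pC_3$. The Lipschitz term thus dominates (1), and deleting it improves the leading constant by a factor of order $\sqrt p$.

In median regression a state is a pair $x=(a,b)$, and $g(\theta,x)=a\,\mathrm{sign}(\langle a,\theta\rangle-b)$. Different states give jumps on different hyperplanes. Subtracting a function of $\theta$ alone cannot make $g$ Lipschitz, so [6, Assumption 3.3] fails. Our results apply.

### 2.2 Tuning the Toll of a Queue

Under a toll $\theta\in[0,1]$, a nonempty queue grows by one with probability $p(\theta)\le p_0<1/2$ and otherwise shrinks by one. An empty queue grows by one. The unknown function $p$ is non-increasing, and it jumps wherever a positive fraction of customers share a reservation price.

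The stationary mean length is $1/(2-4p(\theta))$. To steer it towards a target $x^\circ$, take $g(\theta,x)=x^\circ-x$. The stationary mean of $g$ is non-decreasing in $\theta$, so it is a subgradient of a convex function. In this example the chain has period two, the noise is unbounded, and the kernel is discontinuous in $\theta$. Section 6 covers it.

## 3. Problem Description and Assumptions

Let $\{P_\theta\}_{\theta\in\Theta}$ be Markov kernels on a measurable space $\mathcal X$, and fix $X_0=x_0$. At time $t$, a *strategy* chooses a query $\theta_t$ from its past observations and an independent random seed. It observes $g_t=g(\theta_t,X_t)$, and then $X_{t+1}\sim P_{\theta_t}(X_t,\cdot)$. The state itself is not observed. Let $\mathcal F_t$ be generated by the seed and $X_0,\dots,X_t$. All functions and kernels are jointly measurable.

**Assumption 3.1.** The set $\Theta\subset\mathbb R^n$ is compact and convex with nonempty interior. The function $h:\Theta\to[0,M]$ is continuous, is $\mu$-strongly convex for a norm $\|\cdot\|$, and vanishes at a point $\theta^\circ$. The objective $\bar f:\Theta\to\mathbb R$ is convex with minimum $\bar f^\star$, and $\bar g(\theta)\in\partial\bar f(\theta)$ for every $\theta\in\Theta$.

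**Assumption 3.2.** There are functions $V_\theta$, $A$ and $B$ such that, for all $\theta$ and $x$,

$$
g(\theta,x)-\bar g(\theta)=V_\theta(x)-P_\theta V_\theta(x),\qquad \|g(\theta,x)\|_*\le A(x),\qquad\|V_\theta(x)\|_*\le B(x).
$$

**Assumption 3.3.** For every strategy and every $t$,

$$
\mathbb EB(X_t)\le C_1,\qquad \mathbb EA(X_t)^2\le C_2,\qquad \mathbb E[A(X_t)B(X_{t+1})]\le C_3 .
$$

Put $R=\sqrt{8M/\mu}$ and $G=\sqrt{C_2}$. By strong convexity, $\Theta$ has diameter at most $R$. Holding $\theta$ fixed and averaging Poisson's equation over $N\to\infty$ steps shows that $\|\bar g(\theta)\|_*\le G$.

*Remark.* When $P_\theta\equiv P$, the strategy plays no role in Assumption 3.3. Our noise conditions are then the first half of Assumption 3.3, Assumption 3.4 without (ii), and Assumption 3.5(i)–(iii) of [6].

That paper allows $\Theta$ to have empty interior, and $g$ and $h$ to be irregular on its boundary. To reduce to our setting, work in the affine hull of $\Theta$ and shrink $\Theta$ by the factor $1-1/T$ about a relative interior point. Take as prox-function the Bregman divergence from the initial point, minus its minimum. The optimal value rises by at most $RG/T$, which the remainder in Theorem 4.1 absorbs.

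A *block* is a deterministic interval of times during which the query does not change. Define

$$
\zeta_t=g_t-\bar g(\theta_t),\qquad D_{t+1}=V_{\theta_t}(X_{t+1})-P_{\theta_t}V_{\theta_t}(X_t).
$$

The $D_{t+1}$ are martingale differences. Let

$$
s_m^2=\sup\frac1{|I|}\sum_{t\in I}\mathbb E\|D_{t+1}\|_*^2\in[0,\infty],
$$

where the supremum is over strategies and over their blocks $I$ of length at least $m$. We do not assume that $s_m$ is finite. Finally, let

$$
w(z)=\max_{\theta,\theta'\in\Theta}\langle z,\theta-\theta'\rangle .
$$

### 3.1 Localized Mirror Descent

Poisson's equation telescopes inside a block without any continuity, and leaves a boundary term. For these terms to be negligible there must be $o(\sqrt T)$ blocks. This is normally too few updates for a nonsmooth objective. The algorithm therefore first spends a small fraction of its time learning a norm in which few updates suffice.

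The inputs are a horizon $T\ge3$, a step size $\epsilon>0$, and an integer $q$ with

$$
q\ge32n^2\log T,\qquad T\ge q^{44}. \tag{2}
$$

Set

$$
\eta=\frac M{\epsilon T},\qquad\delta=q^4\eta,\qquad\Lambda=\frac\eta{2q^8},\qquad\kappa=\frac\eta{q^{18}},
$$

$$
K=q^{23},\qquad L=q^{20},\qquad m_0=\Big\lfloor\frac T{q^2}\Big\rfloor,\qquad m=\Big\lfloor\frac{(1-1/q)T}{K(L+1)}\Big\rfloor .
$$

By (2), we have $q\ge32$, $m_0\ge m\ge1$, $T/m_0\le 2q^2$, and

$$
1-3/q\le KLm/T\le1. \tag{3}
$$

**Phase I** occupies $q$ blocks of length $m_0$. It maintains a compact convex set $\mathcal K$, initially $(1-1/T)\Theta$, and the body $\mathcal L=\mathcal K+T^{-1}\Theta\subseteq\Theta$. It repeats the following round.

1. Let $c$ and $\Sigma$ be the mean and covariance of the uniform distribution on $\mathcal L$.
2. Query each of the $2n$ test points $v=c\pm\frac18\Sigma^{1/2}e_i$ for one block, and let $\hat g_v$ be the average observation.
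3. If $\|\Sigma^{1/2}\hat g_v\|_2\le8(\delta+w(\hat g_v)/T)$ for every $v$, stop. Otherwise take the first $v$ that violates this inequality and replace $\mathcal K$ by
$$
\Big\{x\in\mathcal K:\ \min_{\theta\in\Theta}\langle\hat g_v,\,x+\theta/T-v\rangle\le\delta\Big\}.
$$

Unused blocks are spent at $c$. With the final $\mathcal L$, $c$ and $\Sigma$, define

$$
|x|=\frac{\|\Sigma^{-1/2}x\|_2}{2n+2},\qquad H(\theta)=\frac{h(\theta)}{\epsilon T}+\frac\eta{2q}|\theta-c|^2,\qquad y(z)=\arg\max_{\theta\in\mathcal L}\{\langle z,\theta\rangle-H(\theta)\}.
$$

Write $|\cdot|_*$ for the dual norm of $|\cdot|$.

**Phase II** consists of $K$ *slots*, each made of $L+1$ blocks of length $m$. Start from $z_{1,0}=0$. In slot $k$:

1. Query $\theta^{(k)}=y(z_{k,0})$ throughout. For $i=0,\dots,L$, let $S_{k,i}$ be $1/T$ times the sum of the observations in block $i$.
2. Use block $0$ only to set the weight $\gamma_k=\min\{1,\kappa/|S_{k,0}|_*\}$.
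3. Update $z_{k,i}=z_{k,i-1}-\gamma_kS_{k,i}$ for $i=1,\dots,i_k$. Here $i_k$ is the first $i$ with $|z_{k,i}-z_{k,0}|_*>\Lambda$, and $i_k=L$ if there is none. Set $z_{k+1,0}=z_{k,i_k}$.

A slot is *regular* if $\gamma_k=1$ and the threshold $\Lambda$ is never exceeded. Let $U$ be the number of irregular slots. The output is

$$
\hat\theta_T=\frac1K\Big(\sum_{k\text{ regular}}\theta^{(k)}+Uc\Big).
$$

The algorithm uses at most $T$ observations. It does not need to know $C_1$, $C_2$, $C_3$ or the kernels.

## 4. Convergence Analysis

**Theorem 4.1.** *Suppose that Assumptions 3.1–3.3 and (2) hold, and let*

$$
\sigma^2=\min\{C_2+2C_3,\ s_m^2\}.
$$

*Then, for an absolute constant $c_0$,*

$$
\mathbb E\bar f(\hat\theta_T)-\bar f^\star\le\frac M{\epsilon T}+\frac{\epsilon\sigma^2}{2\mu}+c_0\left[\frac1q\left(\frac M{\epsilon T}+\frac{\epsilon(\sigma^2+2GC_1)}\mu\right)+\frac{q^{46}R(C_1+G)}T\right].
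$$

Until the end of the proof, $\mathcal O(\cdot)$ hides only absolute constants. We abbreviate

$$
\mathcal E=\eta+\frac{\epsilon(\sigma^2+2GC_1)}\mu,\qquad r=\frac{R(C_1+G)}T,\qquad\mathcal R=\frac{\mathcal E}q+q^{46}r .
$$

We also use a standard fact. If $F$ is continuous and $\nu$-strongly convex on a compact convex set, then $z\mapsto\max_\theta\{\langle z,\theta\rangle-F(\theta)\}$ is convex and differentiable. Its gradient is the maximizer, and is $1/\nu$-Lipschitz.

The first lemma bounds the effect of one block of noise on a smooth potential.

**Lemma 4.2.** *Let $I=\{s,\dots,s+N-1\}$ be a block with query $\theta$ and length $N\ge m$. Let $\varphi$ be a convex differentiable function determined by $\mathcal F_s$. Suppose that, for deterministic $\lambda,d$ and all $z,z'$,*

$$
\|\nabla\varphi(z)\|\le R,\qquad\|\nabla\varphi(z)-\nabla\varphi(z')\|\le\lambda\|z-z'\|_*,\qquad\|\nabla\varphi(z+\bar g(\theta))-\nabla\varphi(z)\|\le d .
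$$

*Then*

$$
\mathbb E\Big[\varphi\Big(\sum_{t\in I}\zeta_t\Big)-\varphi(0)\Big]\le\frac{\lambda N\sigma^2}2+(2R+Nd)C_1 .
$$

*Proof.* Write $\bar g=\bar g(\theta)$ and $V_t=V_\theta(X_t)$, so that $\zeta_t=V_t-V_{t+1}+D_{t+1}$ on $I$. We prove the bound for each of the two terms in the definition of $\sigma^2$.

Since $\varphi$ is $R$-Lipschitz,

$$
\varphi\Big(\sum_I\zeta_t\Big)\le\varphi\Big(\sum_ID_{t+1}\Big)+R\big(B(X_s)+B(X_{s+N})\big).
$$

By smoothness and the martingale property, adding $D_{t+1}$ increases the expectation of $\varphi$ by at most $\frac\lambda2\mathbb E\|D_{t+1}\|_*^2$. This proves the bound with $s_m^2$.

Now put $z_t=\sum_{s\le j<t}\zeta_j$ and $y_t=\nabla\varphi(z_t-\bar g)$. Smoothness and then convexity give

$$
\varphi(z_{t+1})\le\varphi(z_t-\bar g)+\langle g_t,y_t\rangle+\tfrac\lambda2A(X_t)^2\le\varphi(z_t)+\langle\zeta_t,y_t\rangle+\tfrac\lambda2A(X_t)^2 .
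$$

Summation by parts gives

$$
\sum_I\langle\zeta_t,y_t\rangle=\langle V_s,y_s\rangle-\langle V_{s+N},y_{s+N}\rangle+\sum_I\langle V_{t+1},y_{t+1}-y_t\rangle+\sum_I\langle D_{t+1},y_t\rangle .
$$

The last sum has mean zero, and $\|y_{t+1}-y_t\|\le\lambda A(X_t)+d$. The expectation of the right side is therefore at most $2RC_1+N(\lambda C_3+dC_1)$. This proves the bound with $C_2+2C_3$. ∎

**Lemma 4.3.** *Let $I_1,\dots,I_p$ be successive blocks, each of length at least $m$, with total length $N$. Let $\beta_i\in[0,1]$ be determined at the start of $I_i$, and put $Z=T^{-1}\sum_i\beta_i\sum_{t\in I_i}\zeta_t$. For every $\tau>0$,*

$$
\mathbb E\big(w(Z)-\tau\big)_+\le\frac{2\eta N}{\tau T}\,\mathcal E+4pr .
$$

*Proof.* Let

$$
\Psi(z)=\max_{\theta\in\Theta}\Big\{\langle z,\theta-\theta^\circ\rangle-\frac{\tau T}{2M}h(\theta)\Big\}.
$$

Then $\Psi\ge0=\Psi(0)$. Since $h\le M$,

$$
T\big(w(Z)-\tau\big)_+\le\Psi(TZ)+\Psi(-TZ).
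$$

The gradient of $\Psi$ has norm at most $R$ and Lipschitz constant $\lambda=2\eta\epsilon/(\mu\tau)$. On block $i$, apply Lemma 4.2 with $d=\lambda G$ to $z\mapsto\Psi(\pm(z'+\beta_iz))$, where $z'$ is the weighted sum over the earlier blocks. Summing over $i$ gives

$$
\mathbb E\Psi(\pm TZ)\le\tfrac12\lambda N(\sigma^2+2GC_1)+2pRC_1 .
$$

Add the two bounds and divide by $T$. ∎

The next lemma shows that Phase I produces a ball of nearly optimal points whose radius, in the learned norm, is polynomial in $1/q$. Part (c) is the consequence we need: a large subgradient yields proportionally large progress.

**Lemma 4.4.** *Phase I stops within its $q$ blocks. Let $\rho=q^{-7}$. There are $u\in\mathcal L$ and $\Gamma\ge0$, determined at the end of Phase I, such that $\mathbb E\Gamma=\mathcal O(\mathcal R)$ and:*

*(a) $\mathcal L$ has $|\cdot|$-diameter at most $1$, and $|z|_*\le\sqrt q\,w(z)$ for all $z$;*

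*(b) $\bar f(c)\le\bar f^\star+q^5\eta+\Gamma$;*

*(c) $\langle\bar g(\theta),\theta-u\rangle\ge\bar f(\theta)-\bar f^\star-\Gamma+\rho|\bar g(\theta)|_*$ for all $\theta\in\Theta$.*

*Proof.* We use two facts about a convex body $\mathcal L$ with centroid $c$ and covariance $\Sigma$. With $\mathbb B$ the Euclidean unit ball, [18, Theorem 4.1] gives

$$
c+\Sigma^{1/2}\mathbb B\subseteq\mathcal L\subseteq c+(n+1)\Sigma^{1/2}\mathbb B. \tag{4}
$$

By [19, Theorem 3], for $a\ne0$ and $s\ge0$ the halfspace $\{\langle a,\theta-c\rangle\ge s\|\Sigma^{1/2}a\|_2\}$ contains at least a fraction $\mathrm e^{-1}-s$ of the volume of $\mathcal L$.

By (4), the test points lie in $\mathcal L$. Part (a) also follows from (4), since $|z|_*=(2n+2)\|\Sigma^{1/2}z\|_2\le(n+1)w(z)$.

*Termination.* A cut at $v$ turns $\mathcal L$ into a set $\mathcal L'$ with

$$
\mathcal L\cap\{\langle\hat g_v,\theta-v\rangle\le\delta\}\ \subseteq\ \mathcal L'\ \subseteq\ \mathcal L\cap\{\langle\hat g_v,\theta-v\rangle\le\delta+w(\hat g_v)/T\}. \tag{5}
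$$

In particular $v\in\mathcal L'$, so $\mathcal K$ stays nonempty and $\operatorname{vol}\mathcal L'\ge T^{-n}\operatorname{vol}\Theta$.

On $\mathcal L'$ we have $\langle\hat g_v,\theta-c\rangle<\frac14\|\Sigma^{1/2}\hat g_v\|_2$. Each cut thus multiplies the volume by at most $\frac54-\mathrm e^{-1}<\mathrm e^{-1/8}$. There are at most $8n\log T$ cuts, and at most $2n(8n\log T+1)\le q$ blocks are used.

*Loss from the cuts.* Let $\xi_j$ be the average of $\zeta_t$ over block $j$ of Phase I, and let $\Xi=\sum_{j\le q}(w(\xi_j)-\delta)_+$. Lemma 4.3 with $\tau=\delta m_0/T$ gives

$$
\mathbb E\Xi\le q\,\frac T{m_0}\big(2q^{-4}\mathcal E+4r\big)=\mathcal O(\mathcal R).
$$

Suppose that a cut at $v$, based on block $j$, removes a minimizer $\theta$ of $\bar f$ on the current body. By (5),

$$
\bar f(v)-\bar f(\theta)\le\langle\hat g_v-\xi_j,v-\theta\rangle\le w(\xi_j)-\delta .
$$

Since $v$ survives this cut, the minimum rises by at most $(w(\xi_j)-\delta)_+$. A minimizer $\theta_{\mathcal L}$ on the final body therefore satisfies $\bar f(\theta_{\mathcal L})\le\bar f^\star+\Xi$.

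*The last round.* Let $v$ be a test point of the last round and $\xi$ its average noise. We have $w(\xi)\le\delta+\Xi$, $w(\hat g_v)\le RG+w(\xi)$ and $\|\Sigma^{-1/2}(v-\theta_{\mathcal L})\|_2\le3n$. The stopping rule gives

$$
\bar f(v)-\bar f(\theta_{\mathcal L})\le24n\big(\delta+w(\hat g_v)/T\big)+w(\xi)\le24n(\delta+r)+2w(\xi)\le q(\delta+r)+2\Xi .
$$

Hence $\bar f\le\bar f^\star+q^5\eta+qr+3\Xi$ on the convex hull of the test points. This hull contains the $|\cdot|$-ball about $c$ of radius $1/(16\sqrt n(n+1))\ge1/q$.

Set $\Gamma=3\Xi+qr+\eta/q$, which gives (b), and set $u=(1-q^{-6})\theta_{\mathcal L}+q^{-6}c$. If $|x|\le\rho$, convexity shows that $u+x\in\mathcal L$ and $\bar f(u+x)\le\bar f^\star+\Gamma$. Thus

$$
\bar f^\star+\Gamma\ge\bar f(\theta)+\langle\bar g(\theta),u+x-\theta\rangle .
$$

Maximizing over $x$ gives (c). ∎

*Proof of Theorem 4.1.* Define the potential

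$$
\Phi(z)=\max_{\theta\in\mathcal L}\{\langle z,\theta-u\rangle-H(\theta)+H(u)\}.
$$

It satisfies $\Phi\ge0$, $\Phi(0)\le\eta+\eta/q$ and $\nabla\Phi(z)=y(z)-u$. Write $y=y(z)$ and $y'=y(z')$. Strong convexity of the two parts of $H$ gives

$$
\langle z-z',y-y'\rangle\ge\frac\mu{\epsilon T}\|y-y'\|^2+\frac\eta q|y-y'|^2 .
$$

Consequently,

$$
\|y-y'\|\le\frac{\epsilon T}\mu\|z-z'\|_*,\qquad|y-y'|\le\frac q\eta|z-z'|_*,\qquad\|y-y'\|\le\frac{R\sqrt q}\eta|z-z'|_* . \tag{6}
$$

Split $S_{k,i}=a_k+Z_{k,i}$, where $a_k=\frac mT\bar g(\theta^{(k)})$. Put

$$
b_k=\gamma_k|a_k|_*,\qquad J=\sum_ki_kb_k,\qquad F=\frac1K\sum_{k\text{ regular}}\big(\bar f(\theta^{(k)})-\bar f^\star\big).
$$

For $1\le i\le i_k$, let $\Delta_{k,i}=\Phi(z_{k,i-1}-\gamma_kZ_{k,i})-\Phi(z_{k,i-1})$. Let $\Delta$ be the sum of all these terms.

**Step 1: the potential inequality.** Convexity of $\Phi$ at $z_{k,i}$, followed by Lemma 4.4(c), gives

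$$
\begin{aligned}
\Phi(z_{k,i})-\Phi(z_{k,i-1})&\le\Delta_{k,i}-\gamma_k\langle a_k,y(z_{k,i})-u\rangle\\
&\le\Delta_{k,i}-\frac{\gamma_km}T\big(\bar f(\theta^{(k)})-\bar f^\star-\Gamma\big)-b_k\big(\rho-|y(z_{k,i})-\theta^{(k)}|\big).
\end{aligned}
$$

By (6), the last distance is at most $q\Lambda/\eta=\rho/2$, except possibly at the last update of an irregular slot. There it is at most $1$. Sum over all updates and discard the nonnegative objective gaps of the irregular slots:

$$
\frac{KLm}TF+\frac\rho2J\le\eta+\frac\eta q+\Gamma+\Delta+\sum_{k\text{ irregular}}b_k . \tag{7}
$$

**Step 2: irregular slots.** For $Z$ as in Lemma 4.3, Lemma 4.4(a) gives

$$
\mathbb E\big(|Z|_*-\tau\big)_+\le\frac{2q\eta N}{\tau T}\mathcal E+4\sqrt q\,pr . \tag{8}
$$

Define

$$
\chi_k=\Big(|Z_{k,0}|_*-\frac\kappa2\Big)_+,\qquad\psi_k=\Big(\Big|\gamma_k\sum_{i=1}^{i_k}Z_{k,i}\Big|_*-\frac\Lambda2\Big)_+,
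$$

and let $\chi=\sum_k\chi_k$ and $\psi=\sum_k\psi_k$. The weight $\gamma_k\mathbf 1\{i\le i_k\}$ is known before block $i$, so (8) applies to both quantities. Using $Km/T\le q^{-20}$, we get

$$
\mathbb E\chi\le\frac{4\mathcal E}q+4\sqrt qKr=\mathcal O(\mathcal R),\qquad\mathbb E\psi\le8q^9\mathcal E+4\sqrt qKLr=\mathcal O(q^{10}\mathcal R). \tag{9}
$$

If slot $k$ exceeds the threshold, then $\Lambda/2\le i_kb_k+\psi_k$. In any other irregular slot, $i_k=L$ and $\gamma_k|S_{k,0}|_*=\kappa$, so $\kappa/2\le b_k+\chi_k$. Since $L\kappa\ge\Lambda$, the two cases give

$$
U\le\frac2\Lambda(J+\psi)+\frac2\kappa\chi . \tag{10}
$$

In every slot,

$$
b_k\le\kappa+|Z_{k,0}|_*\le\tfrac32\kappa+\chi_k . \tag{11}
$$

Since $3\kappa/\Lambda=6q^{-10}\le\rho/4$, inequalities (10) and (11) imply

$$
\sum_{k\text{ irregular}}b_k\le\frac\rho4J+6q^{-10}\psi+4\chi . \tag{12}
$$

**Step 3: the noise term.** We split the slots according to whether $b_k\le3q^2\eta$. This event is determined once block $0$ has ended.

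For the slots where it holds, apply Lemma 4.2 on block $(k,i)$ to

$$
\varphi(z)=T\,\Phi(z_{k,i-1}-\gamma_kz/T)
$$

on the event $\{i\le i_k,\ b_k\le3q^2\eta\}$, and to $\varphi=0$ off this event. By (6), we may take $\lambda=\epsilon/\mu$. We may take $d=q^3R/m$, because

$$
\frac{R\sqrt q}\eta\cdot\frac{\gamma_k|\bar g(\theta^{(k)})|_*}T=\frac{R\sqrt q\,b_k}{\eta m}\le\frac{q^3R}m .
$$

These slots therefore contribute to $\mathbb E\Delta$ at most

$$
\frac{KL}T\Big(\frac{\epsilon m\sigma^2}{2\mu}+(2+q^3)RC_1\Big)\le\frac{\epsilon\sigma^2}{2\mu}+2q^{46}r .
$$

In the other slots, (11) gives $|Z_{k,0}|_*>2q^2\eta$. Since $|\nabla\Phi|\le1$,

$$
\Delta_{k,i}\le|Z_{k,i}|_*\le\big(|Z_{k,0}|_*-q^2\eta\big)_++\big(|Z_{k,i}|_*-q^2\eta\big)_+ .
$$

Sum the right side over all $KL$ pairs $(k,i)$. By (8), the expectation of the sum is at most $4\mathcal E/q+8\sqrt qKLr$. Hence

$$
\mathbb E\Delta\le\frac{\epsilon\sigma^2}{2\mu}+\mathcal O(\mathcal R). \tag{13}
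$$

**Step 4: conclusion.** Insert (12) into (7), take expectations, and use (9) and (13):

$$
\frac{KLm}T\,\mathbb EF+\frac\rho4\,\mathbb EJ\le\eta+\frac{\epsilon\sigma^2}{2\mu}+\mathcal O(\mathcal R).
$$

Note that $\eta+\epsilon\sigma^2/(2\mu)\le\mathcal E\le q\mathcal R$. Together with (3), this yields

$$
\mathbb EF\le\eta+\frac{\epsilon\sigma^2}{2\mu}+\mathcal O(\mathcal R),\qquad\mathbb EJ=\mathcal O(q^8\mathcal R).
$$

Now (9) and (10) give $\eta\,\mathbb EU=\mathcal O(q^{18}\mathcal R)$. Finally, convexity and Lemma 4.4(b) give

$$
\bar f(\hat\theta_T)-\bar f^\star\le F+\frac{q^5\eta\,U}K+\Gamma .
$$

Since $K=q^{23}$, the last two terms have expectation $\mathcal O(\mathcal R)$. ∎

**Corollary 4.5.** *Let $q=\lfloor T^{1/94}\rfloor$, so that (2) holds once $T$ exceeds a fixed polynomial in $n$.*

*(i) For such $T$, any $\alpha>0$ and $\epsilon=\alpha/\sqrt T$,*

$$
\mathbb E\bar f(\hat\theta_T)-\bar f^\star\le\Big(\frac M\alpha+\frac{\alpha\sigma^2}{2\mu}\Big)\frac1{\sqrt T}+\mathcal O\big(T^{-1/2-1/94}\big).
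$$

*The hidden constant depends only on $\alpha,M,\mu,C_1,C_2,C_3$. For $\alpha=\sqrt{2M\mu/(C_2+2C_3)}$, the leading term is at most*

$$
\sqrt{\frac{2M(C_2+2C_3)}{\mu T}} .
$$

*(ii) If the horizon is unknown, restarting with horizons $1,2,4,\dots$ and reporting the last completed run gives expected error $\mathcal O(T^{-1/2})$.*

*Proof.* Part (i) is Theorem 4.1, since $q^{46}/T\le T^{-1/2-1/94}$. For (ii), let runs that violate (2) return $\theta^\circ$. The moment bounds hold at all times, so Theorem 4.1 applies to a run that starts at any deterministic time. The last completed run has length at least $T/4$. ∎

Part (ii) removes the factor $\log T$ in [6, Corollary 4.2(i)].

## 5. Finite-State and Irreducible Markov Chains

Let $\mathcal X$ be finite. Suppose that each $P_\theta$ is irreducible with stationary row vector $\pi_\theta$, and that $\bar g(\theta)=\pi_\theta g(\theta,\cdot)$. As in [6], put $Y_\theta=(I-P_\theta+\mathbf 1\pi_\theta)^{-1}-\mathbf 1\pi_\theta$.

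**Theorem 5.1.** *Suppose that Assumption 3.1 holds, $\|g\|_*\le\tilde A$, and $\|Y_\theta\|_\infty\le\tilde Y$ for all $\theta$. With the parameters of Corollary 4.5(i),*

$$
\mathbb E\bar f(\hat\theta_T)-\bar f^\star\le\tilde A\sqrt{\frac{2M(1+2\tilde Y)}{\mu T}}+\mathcal O\big(T^{-1/2-1/94}\big).
$$

*Proof.* Since $(I-P_\theta)Y_\theta=I-\mathbf 1\pi_\theta$, the function $V_\theta=Y_\theta g(\theta,\cdot)$ solves Poisson's equation. It is bounded by $\tilde A\tilde Y$. Take $C_1=\tilde A\tilde Y$, $C_2=\tilde A^2$ and $C_3=\tilde A^2\tilde Y$. ∎

The variance $s_m^2$ can give a much smaller constant.

**Example 5.2.** Take the chain of [6, Example 5.3.1], which moves between the states $\pm1$ with probability $p$. Write $g(\theta,x)=\bar g(\theta)+x\phi(\theta)$, with $\phi$ bounded. Then $V_\theta(x)=x\phi(\theta)/(2p)$. The conditional variance of the next state is $4p(1-p)$, so

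$$
s_m^2\le\frac{1-p}p\,\sup_\theta\|\phi(\theta)\|_*^2 .
$$

As the chain approaches periodicity ($p\to1$), our optimized leading constant tends to zero. The constant in (1) remains at least $\sqrt{2MC_2/\mu}$.

## 6. Markov Chains with General State Spaces

To allow periodicity, we impose minorization on an average of powers of the kernel.

**Assumption 6.1.** There are a function $W:\mathcal X\to[1,\infty)$, constants $a,\beta\in(0,1)$, $b,b_g>0$ and $W_0>4b/(1-\sqrt a)^2$, an integer $\ell\ge1$, and probability measures $\nu_\theta$ such that, for every $\theta$,

$$
P_\theta W\le aW+b,\qquad\|g(\theta,\cdot)\|_*\le b_gW^{1/2},
$$

$$
Q_\theta(x,\cdot):=\frac1\ell\sum_{j=1}^\ell P_\theta^j(x,\cdot)\ge\beta\nu_\theta\quad\text{whenever }W(x)\le W_0 .
$$

*Remark.* This includes the countable chains of [6, Section 6]. By [6, Theorem 6.5], the mean hitting time of a fixed state $z$ is at most $\ell/2$ on $\{W\le W_0\}$ for some $\ell$. Hence $Q(x,\{z\})\ge1/(2\ell)$ on that set.

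It also includes the queue of Section 2.2. Take $W(x)=\varsigma^x$ with $1<\varsigma<(1-p_0)/p_0$, and take $\nu_\theta$ to be the point mass at $0$. From state $x$, the queue visits $0$ at a time in $\{1,\dots,x+2\}$ with probability at least $2^{-x-2}$.

**Theorem 6.2.** *Under Assumption 6.1, each $P_\theta$ has a unique stationary distribution $\pi_\theta$. Assumptions 3.2 and 3.3 hold with $\bar g(\theta)=\pi_\theta g(\theta,\cdot)$. Moreover, $s_m^2\le\sigma_\infty^2+\mathcal O(1/m)$, where*

$$
\sigma_\infty^2=\sup_\theta\iint\|V_\theta(x')-P_\theta V_\theta(x)\|_*^2\,P_\theta(x,dx')\,\pi_\theta(dx)<\infty .
$$

*If Assumption 3.1 also holds and $\sigma_\infty>0$, the choice $\alpha=\sqrt{2M\mu}/\sigma_\infty$ in Corollary 4.5 gives*

$$
\mathbb E\bar f(\hat\theta_T)-\bar f^\star\le\sigma_\infty\sqrt{\frac{2M}{\mu T}}+\mathcal O\big(T^{-1/2-1/94}\big).
$$

*Proof.* See Appendix A. ∎

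For the Euclidean norm, the double integral is the trace of the covariance matrix in the central limit theorem for $g(\theta,X_t)$ at fixed $\theta$.

## 7. Optimality

Let $\Theta$ be the Euclidean unit ball of $\mathbb R^n$ and $h=\frac12\|\cdot\|_2^2$, so that $2M/\mu=1$. Fix $C_1,C_2,C_3>0$. Let $\mathfrak M_n(T)$ be the minimax expected error. The infimum is over randomized algorithms using $T$ observations, and the supremum is over problems satisfying Assumptions 3.1–3.3 with these constants.

**Theorem 7.1.** *For an absolute constant $c_1$ and every $n$,*

$$
(1-c_1n^{-1/21})\sqrt{C_2+2C_3}\ \le\ \liminf_{T\to\infty}\sqrt T\,\mathfrak M_n(T)\ \le\ \limsup_{T\to\infty}\sqrt T\,\mathfrak M_n(T)\ \le\ \sqrt{C_2+2C_3}.
$$

*Proof.* See Appendix B. ∎

The coefficients of $C_2$ and $C_3$ are thus both exact. The construction uses the hard function of Nemirovski and Yudin [1], with directions hidden at random as in [21] and revealed rarely as in [22]. We pass these observations through an autoregression, which gives an iterate-dependent kernel with any prescribed ratio $C_3/C_2$. For independent noise and smooth objectives, an exact minimax rate is due to Grimmer and Shen; see the account in [23].

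Unmodified mirror descent cannot attain this constant. In the next statement $\Theta=[-1,1]$, $h(\theta)=\theta^2/2$ and $\theta_0=0$, and the algorithm is that of [6], with its weighted average as output.

**Proposition 7.2.**

*(i) Fix $\Omega\ge1$ and $\alpha>0$. For all large $T$, there is a problem satisfying every assumption of [6] on which the step size $\alpha/\sqrt T$ gives error at least $\frac14\sqrt{\Omega/T}$. Its constants $C_1,C_2,C_3$ and $C_4/\Omega$ are bounded by an absolute constant.*

*(ii) There is a problem on a fixed two-state chain, satisfying Assumptions 3.1–3.3, on which the error is at least $1/2$. This holds for every $T$ and all step sizes with $\epsilon_t/2\le\epsilon_{t+1}\le\epsilon_t$.*

*Proof.* See Appendix B. ∎

## 8. Conclusion

The Lipschitz term in (1) is a cost of the mirror descent recursion, and another algorithm can avoid it. The remaining moment conditions of [6] determine the asymptotic minimax error on high-dimensional Euclidean balls, including its constant. They suffice on general state spaces and for kernels that depend discontinuously on the iterate.

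We have not optimized the exponents of $q$. Some dependence on the dimension is necessary in Theorem 4.1. Noiseless problems have $s_m=0$, yet the Claim in Appendix B forces an error of order $G/\sqrt T$ when $n\ge(T+1)^7$. We do not determine the shortest horizon at which the exact constant can be reached, nor whether a practical algorithm reaches it.

## Appendix A. Proofs Omitted in Section 6

*Proof of Theorem 6.2.* We use Harris' theorem in the form of [20, Theorems 1.2 and 1.3]. Suppose that a kernel $Q$ and a function $\widetilde W\ge1$ satisfy $Q\widetilde W\le a'\widetilde W+b'$ with $a'\in(0,1)$. Suppose also that $Q(x,\cdot)\ge\beta\nu$ on $\{\widetilde W\le w_0\}$, where $w_0>2b'/(1-a')$. Then $Q$ has a unique stationary distribution $\pi$, and

$$
|Q^k\phi-\pi\phi|\le C\varrho^k\widetilde W\quad\text{whenever }|\phi|\le\widetilde W .
$$

The constants $C$ and $\varrho<1$ depend only on $a',b',\beta,w_0$.

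We apply this to $Q_\theta$ with both $\widetilde W=W$ and $\widetilde W=W^{1/2}$. Iterating the drift inequality gives

$$
Q_\theta W\le a'W+b',\qquad a'=\frac1\ell\sum_{j=1}^\ell a^j,\qquad\frac{b'}{1-a'}=\frac b{1-a}.
$$

By Jensen's inequality, the same holds for $W^{1/2}$ with $(\sqrt a,\sqrt b)$ in place of $(a,b)$. The choice of $W_0$ meets the level condition in both cases, and all constants are independent of $\theta$.

Let $\pi_\theta$ be the stationary distribution of $Q_\theta$. Since $\pi_\theta P_\theta$ is also stationary for $Q_\theta$, it equals $\pi_\theta$. Every stationary distribution of $P_\theta$ is stationary for $Q_\theta$, so $\pi_\theta$ is the only one.

For $|\phi|\le\widetilde W$, define

$$
\hat\phi=\frac1\ell\sum_{j=1}^\ell\sum_{i=0}^{j-1}P_\theta^i\sum_{k\ge0}\big(Q_\theta^k\phi-\pi_\theta\phi\big).
$$

Then $|\hat\phi|\le C'\widetilde W$, uniformly in $\theta$. Moreover,

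$$
(I-P_\theta)\hat\phi=(I-Q_\theta)\sum_{k\ge0}\big(Q_\theta^k\phi-\pi_\theta\phi\big)=\phi-\pi_\theta\phi .
$$

The map $\phi\mapsto\hat\phi$ is linear. Apply it coordinatewise to $g(\theta,\cdot)$ and test against vectors of norm one. This gives a solution $V_\theta$ with $\|V_\theta\|_*\le C'b_gW^{1/2}$. It is jointly measurable, being a pointwise limit of measurable functions.

Under every strategy, the drift inequality gives

$$
\mathbb EW(X_t)\le\overline W:=W(x_0)+\frac b{1-a}.
$$

Assumption 3.3 follows by Cauchy–Schwarz.

Finally, let

$$
v_\theta(x)=\int\|V_\theta(x')-P_\theta V_\theta(x)\|_*^2\,P_\theta(x,dx').
$$

This function is bounded by a constant multiple of $W$, uniformly in $\theta$. It therefore has a Poisson solution with $|\hat v_\theta|\le C''W$. Telescoping over a block $I$ gives

$$
\sum_{t\in I}\mathbb E\|D_{t+1}\|_*^2=\sum_{t\in I}\mathbb Ev_{\theta_t}(X_t)\le|I|\sigma_\infty^2+2C''\overline W .
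$$

Hence $s_m^2\le\sigma_\infty^2+\mathcal O(1/m)$. In Corollary 4.5 we have $m\ge\sqrt T/2$, and the last claim follows. ∎

## Appendix B. Proofs Omitted in Section 7

*Proof of Theorem 7.1.* The upper bound is Corollary 4.5. For the lower bound, let $N=\lfloor n^{1/7}\rfloor$. By enlarging $c_1$, we may assume that $N>16$.

Choose $N$ disjoint groups of $N^6$ coordinates. Independently for each $i$, let $v_i$ be a uniformly random coordinate vector from group $i$. Define

$$
F(\theta)=\max_{i\le N}\big\{\langle v_i,\theta\rangle-3iN^{-2}\big\}.
$$

Let $F'(\theta)$ be the vector $v_i$ with the least maximizing index. Evaluating $F$ at $-N^{-1/2}\sum_iv_i$ shows that $\min_\Theta F\le-N^{-1/2}$.

**Claim.** *Any randomized algorithm that queries $F'$ at most $N-1$ times in $\Theta$ outputs, with probability at least $1-1/N$, a point where $F\ge-4/N$.*

Pad the algorithm to exactly $N-1$ queries, and count its output as query $N$. Run it against the oracle that answers query $k$ using only the first $k$ terms of the maximum. Its $k$th query $x_k$ is then independent of $v_k,\dots,v_N$. By Markov's inequality,

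$$
\sum_{i\ge k}\mathbb P\big(|\langle v_i,x_k\rangle|>N^{-2}\big)\le N^4\cdot N^{-6}\,\mathbb E\|x_k\|_2^2\le N^{-2}.
$$

With probability at least $1-1/N$, therefore, $|\langle v_i,x_k\rangle|\le N^{-2}$ for all $k\le i\le N$. On this event, term $k$ strictly exceeds every later term at $x_k$, so the run coincides with the run against $F'$. Also $F(x_N)\ge-N^{-2}-3/N\ge-4/N$. This proves the Claim.

Now set

$$
\iota=N^{-1/3},\qquad p=\frac{(1-\iota)N}T,\qquad G_0^2=(1-\iota)\,p\,(C_2+2C_3),\qquad\varrho=\frac{C_3}{C_2+C_3}.
$$

Take $\bar f=G_0F$ and $\bar g=G_0F'$. On $\mathcal X=\mathbb R^n$, let

$$
g(\theta,x)=x,\qquad X_0=0,\qquad X_{t+1}=\varrho X_t+(1-\varrho)\frac{\beta_t}p\,\bar g(\theta_t),
$$

where the $\beta_t$ are independent Bernoulli($p$) variables. Assumption 3.2 holds with $V_\theta(x)=x/(1-\varrho)$, $A(x)=\|x\|_2$ and $B=A/(1-\varrho)$.

Under every strategy $\|X_t\|_2\le u_t$, where $u_0=0$ and $u_{t+1}=\varrho u_t+(1-\varrho)G_0\beta_t/p$. We have

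$$
\mathbb Eu_t\le G_0,\qquad\operatorname{Var}u_t\le\frac{1-\varrho}{1+\varrho}\cdot\frac{G_0^2}p=(1-\iota)C_2,\qquad\frac{\mathbb E[u_tu_{t+1}]}{1-\varrho}\le\frac{C_3}{C_2}\,\mathbb Eu_t^2+G_0^2 .
$$

Since $G_0\to0$ as $T\to\infty$, Assumption 3.3 holds for all large $T$.

By Chebyshev's inequality, $\sum_{t<T}\beta_t\le N-1$ with probability at least $1-\iota$. Conditionally on such a sequence $(\beta_t)$, the whole run can be simulated with at most $N-1$ queries to $F'$. By the Claim, the expected error, averaged over the $v_i$, is at least

$$
\Big(1-\iota-\frac1N\Big)G_0\Big(\frac1{\sqrt N}-\frac4N\Big)=\big(1-\mathcal O(N^{-1/3})\big)\sqrt{\frac{C_2+2C_3}T}.
$$

Some choice of the $v_i$ gives at least this average. ∎

*Proof of Proposition 7.2.* (i) Let $X_t=t\bmod4$ and $a=\frac12\sqrt{\Omega/T}$. Take $\bar f(\theta)=a\theta$ and $g(\theta,x)=a+\phi_x(\theta)$, where

$$
(\phi_0,\phi_1,\phi_2,\phi_3)(\theta)=(\cos\Omega\theta,\ \sin\Omega\theta,\ -\cos\Omega\theta,\ -\sin\Omega\theta).
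$$

The function $V_\theta(x)=-\sum_{j<x}\phi_j(\theta)$ solves Poisson's equation. It is bounded by $2$ and is $2\Omega$-Lipschitz in $\theta$, which gives the stated constants.

Direct calculation gives $\sum_j\phi_j=0$ and $\sum_{i<j}\phi_i\phi_j'=\Omega$. For large $T$, no projection occurs in a cycle of four steps that starts in $[-\frac12,\frac12]$. By Taylor expansion with $\epsilon=\alpha/\sqrt T$, the displacement over such a cycle is

$$
-4a\epsilon+\Omega\epsilon^2+\mathcal O(T^{-3/2})\ \ge\ -\frac{4a^2}\Omega-\mathcal O(T^{-3/2})\ =\ -\frac1T-\mathcal O(T^{-3/2}).
$$

A cycle that starts above $\frac12$ stays positive. There are at most $T/4+1$ cycles, so all iterates are at least $-\frac14-o(1)\ge-\frac12$. The minimizer is $-1$, so the error is at least $a/2$.

(ii) Let $X_t=(-1)^t$, $\bar f(\theta)=\theta$ and $g(\theta,x)=1+x\phi(\theta)$. Here $\phi=1$ on $[0,1]$ and $\phi=5$ on $[-1,0)$. The bounded function $V_\theta(x)=x\phi(\theta)/2$ solves Poisson's equation.

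Suppose that $t$ is even and $\theta_t\ge0$. Then $g_t=2$, so $\theta_{t+1}\ge-2\epsilon_t$. If $\theta_{t+1}\ge0$, then $g_{t+1}=0$. Otherwise $g_{t+1}=-4$, and $4\epsilon_{t+1}\ge2\epsilon_t$. In both cases $\theta_{t+2}\ge0$.

All even iterates are thus nonnegative, and they carry at least half of the total weight. The weighted average is at least $-\frac12$, while $\bar f^\star=-1$. ∎
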